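# The Round Complexity of Private Federated Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of clients needed for differentially private federated PCA depends on the number of rounds of interaction. Each client holds a bounded number of samples from a Gaussian in $\mathbb R^d$, whose covariance is unknown apart from its scale and an eigengap $\gamma$. No aggregator is trusted. With $R$ rounds, the number of clients that is necessary and sufficient to find the leading principal component is

$$
\frac{d^{2+o(1)}}{\varepsilon^2}\,\max\left\{1,\ d\left(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\right)^{2R}\right\}.
$$

Thus every protocol with $o(\log d)$ rounds needs $d^{3-o(1)}/\varepsilon^2$ clients, as a one-shot protocol does, while $O(\log d)$ rounds save a factor of nearly $d$. The upper bound is attained by a block Chebyshev iteration in which each client sends one bit. The lower bound rules out even constant correlation with the principal component, and it holds for fully interactive protocols with arbitrary messages. Its proof shows that a round of private messages can be replaced by one round of linear measurements of the covariance, together with observations of small Fisher information.

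## 1 Introduction

Federated systems learn from data that stay on the devices that produced them. These devices hold few records, have little memory, and are available only intermittently. When their owners do not trust the server, every message must be privatised before it is sent. Rounds of interaction are then expensive, because each one requires the server to wait for a large cohort. Clients are also expensive, because the privacy noise has to be averaged away. A designer therefore needs to know how many clients an additional round saves.

For Principal Component Analysis (PCA), Grammenos, Mendoza-Smith, Crowcroft and Mascolo [1] proposed an algorithm that avoids waiting altogether. Building on input perturbation [2, 3], each device adds noise to the covariance of a small batch, and the resulting summaries are merged whenever they arrive. No noisy batch covariance depends on another, which makes the method asynchronous. This raises the question of what asynchrony costs, and whether a few synchronisation points would remove the cost.

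Earlier work on private distributed PCA falls into two groups. The first uses a single round. Wang and Xu [4] treat bounded data in the local model. Li, Cai, Xia and Zhang [5] obtain minimax rates in the spiked model when every client can form an informative estimate by itself. With one record per client, their lower bound requires order $d^2/\varepsilon^2$ clients, and they leave the upper bound for future work. The second group runs a noisy power method over many rounds [6, 7]. Interaction is known to help in other locally private problems [9, 10, 11]. Without privacy, Saad-Falcon, Ancelin and Romberg [8] separate adaptive from non-adaptive PCA, at $d^2$ versus $d^3$ samples, when each sample is seen through two linear measurements.

The closest lower bounds on rounds concern linear access to a matrix. Simchowitz, El Alaoui and Recht [12] proved that finding a leading eigenvector takes $\Omega(\gamma^{-1/2}\log d)$ matrix–vector products. Kacham and Woodruff [13] proved round lower bounds for batches of general linear measurements. These results do not cover federated protocols. A client may report any function of its data, and the law of its report is a nonlinear function of the covariance. Moreover, in the range of interest a single round can contain many more reports than the covariance has entries.

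**Summary of contributions:** Our main result (Theorem 1) gives the trade-off between clients and rounds up to a factor $d^{o(1)}$. It identifies the number of rounds, including its leading constant, at which the best achievable correlation jumps from $o(1)$ to $1-o(1)$ (Corollary 1). To our knowledge, it is the first result showing that the convergence rate of Chebyshev iteration cannot be improved by any locally private protocol. The main new ingredients are a bound that separates linear from nonlinear information (Lemma 3) and a method for linearising an entire round at small cost (Lemma 5).

## 2 Notation & Preliminaries

We write $|\cdot|$ for the Euclidean norm. For matrices, linear maps and derivative tensors this is the Frobenius norm. The operator norm is $\|\cdot\|$, and $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. The space of symmetric $d\times d$ matrices, with the Frobenius inner product, is $\mathbb S$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$.

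We put $\ell=\log d$. The parameters $\gamma,\zeta\in(0,1)$ and $b\in\mathbb N$ are fixed. Constants $c,C>0$ depend only on them, and $d$ is assumed large in terms of them.

**Data model:** Each of $M$ clients holds a batch of $b$ records. All records are independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma$ belongs to

$$
\mathcal C_\gamma=\{\Sigma\succeq0:\ 1\le\lambda_1(\Sigma)\le2,\ \ \lambda_2(\Sigma)\le1-\gamma\}.
$$

The target is the leading unit eigenvector $v_1$ of $\Sigma$.

**Federated protocols:** In each of $R$ rounds, the clients simultaneously send finite bit strings of any length, possibly empty. A message may depend on the client's batch, its private coins, a public seed, and all messages of earlier rounds. A client may speak in every round. At the end the server outputs a unit vector $\hat v$. There are no computational restrictions. Merging reports along a tree is post-processing, so the design of [1] has $R=1$ when each batch is counted as a client.

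**Differential privacy:** A protocol is $(\varepsilon,\delta)$-private if, for every seed and every two datasets differing in one record, the laws $P,P'$ of the full transcript satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$.

**Standard tools:** We use the following published results.

* **(T1) Poincaré inequality** [19]. A Lipschitz vector-valued function satisfies $\mathbb E|G-\mathbb EG|^2\le\mathbb E|\nabla G|^2$ under a standard Gaussian. Under the uniform law on $S^{d-1}$, the right side may be divided by $d-1$.
* **(T2) Transport–information inequality** [19, 20]. Let $\nu$ be a Gaussian with covariance $0\prec\Gamma\preceq I$ and put $k=1$, or let $\nu$ be uniform on $S^{d-1}$ and put $k=d-2$. If $\nu'=e^\phi\nu$ is a probability measure with $\phi$ locally Lipschitz, then $W_2(\nu',\nu)\le k^{-1}(\int|\nabla\phi|^2d\nu')^{1/2}$. Here $W_2$ is the Wasserstein distance, taken for the geodesic metric on the sphere. This combines the logarithmic Sobolev and Talagrand inequalities.
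* **(T3) Deformed Wigner matrices** [21, 22]. Let $g$ be standard Gaussian in $\mathbb S$ and $W=\sqrt{2/d}\,g$. Then $\mathbb P(\|W\|>2+t)\le2e^{-dt^2/4}$. For fixed $\theta>1$ and an independent unit vector $v$, we have $\lambda_1(W+\theta vv^T)\to\theta+\theta^{-1}$ in probability.

## 3 Federated PCA in $R$ Rounds

Define

$$
\chi=\frac{1+\sqrt\gamma}{1-\sqrt\gamma},\qquad M_*=\frac{d^2}{\varepsilon^2}\max\{1,\ d\chi^{-2R}\}.
$$

The upper bound is attained by Alg. 1. It combines block iteration [14] with a noisy Chebyshev recurrence [15], and it widens the block when rounds are scarce. A client needs $O(d)$ memory. Within a round the server only adds bits, so the order of arrival is irrelevant.

> **Algorithm 1: Federated Chebyshev PCA**
>
> **Data:** $d,\gamma,\varepsilon,R$. **Result:** a unit vector $\hat v$.
>
> Set $T=\min\{R-1,\lceil \ell/(2\log\chi)\rceil\}$, $\ m=\min\{d,\lceil\ell^4\max(1,d\chi^{-2T})\rceil\}$ and $n_0=\lceil d\ell^{12}/\varepsilon^2\rceil$.
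>
> Let $Y_{-1}=0$, and let $Y_0\in\mathbb R^{d\times m}$ be a uniformly random orthonormal frame.
>
> **For** $t=0,\dots,T$:
>
> 1. Choose $Q_t=[q_1,\dots,q_m]$ with orthonormal columns whose range contains that of $Y_t$.
> 2. Assign $n_0$ fresh clients to each $(i,a)\in[d]\times[m]$. Each takes one record $x$ and clips $x_i\langle q_a,x\rangle$ to a value $u\in[-\ell^2,\ell^2]$. It sends a random sign with mean $\varepsilon u/(3\ell^2)$.
> 3. Let $(B_t)_{ia}$ be $3\ell^2/\varepsilon$ times the average of these signs.
> 4. If $t<T$, set $Y_{t+1}=\frac4{1-\gamma}B_tQ_t^TY_t-2Y_t-Y_{t-1}$.
>
> **Return** $Q_Tw$, where the unit vector $w$ maximises $w^TQ_T^TB_Tw$.

**Theorem 1 (Clients versus rounds).** *Let $1/d\le\varepsilon\le1$ and $1\le R\le\ell^2$.*

1. *Alg. 1 is $(\varepsilon,0)$-private and uses at most $R$ rounds and $C\ell^{17}M_*$ clients. For every $\Sigma\in\mathcal C_\gamma$, it achieves $\langle\hat v,v_1\rangle^2\ge1-C/\ell^2$ with probability at least $1-1/d$.*
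2. *Suppose $M\le d^{-\zeta}M_*$ and $\delta\le1/(M\ell^3)$. For every $(\varepsilon,\delta)$-private $R$-round protocol there is a $\Sigma\in\mathcal C_\gamma$ with $\mathbb E\langle\hat v,v_1\rangle^2\le C/\ell$.*

The range $R\le\ell^2$ contains the whole transition, since $M_*$ stops decreasing at $R=\ell/(2\log\chi)$. Solving for $R$ gives the following.

**Corollary 1 (Sharp threshold).** *Fix $a\in(2,3)$ and $\eta\in(0,1)$. Let $M=\lceil d^a/\varepsilon^2\rceil$, with $\varepsilon,\delta$ as above, and put*

$$
R_*=\frac{(3-a)\log d}{2\log\chi}.
$$

*The best worst-case value of $\mathbb E\langle\hat v,v_1\rangle^2$ tends to $1$ with $\lceil(1+\eta)R_*\rceil$ rounds. It tends to $0$ with $\lfloor(1-\eta)R_*\rfloor$ rounds.*

The rest of this section develops the lower bound. All proofs are in the Appendix.

### 3.1 From clients to Gaussian queries

A *Gaussian query of budget $B$* is a measurable map $\psi:(\mathbb R^d)^b\to\mathbb R^k$ with $\sup|\psi|^2\le B$, where $k$ is any finite dimension. Its answer is $\mathbb E_\Sigma\psi+\xi$, with fresh noise $\xi\sim\mathcal N(0,I_k)$. One such query simulates a whole round. The reduction adapts the rejection-sampling arguments of [9, 10].

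**Lemma 1 (Simulation).** *Let $M\le d^5$, $\varepsilon\le1$, $R\le\ell^2$ and $\delta\le1/(M\ell^3)$. Every $(\varepsilon,\delta)$-private $R$-round protocol can be simulated by $R$ adaptive Gaussian queries of budget $CM\varepsilon^2\ell^3$. The error in total variation is at most $C/\ell$ for every $\Sigma$.*

The map $\psi$ is arbitrary, but its mean is smooth in $\Sigma$, with bounds that do not depend on $d$ or $k$.

**Lemma 2 (Smoothness).** *If $\sup|\psi|^2\le B$ and $\Sigma\succeq\sigma^2I$, then $|\nabla_\Sigma^j\,\mathbb E_\Sigma\psi|\le C_{j,b,\sigma}\sqrt B$ for every $j\ge0$.*

**Theorem 2 (Query lower bound).** *There is a prior on $\mathcal C_\gamma$, depending only on $d,\gamma,\zeta$, with the following property. If $K\ge1$ and $K\chi^{2R}\le d^{1-\zeta}$, then every algorithm making $R$ Gaussian queries of budget $Kd^2$ has $\mathbb E\langle\hat v,v_1\rangle^2\le C/\ell$ under this prior.*

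### 3.2 Linear and nonlinear observations

We take the deformed Wigner instance from [12], along with the plan of bounding the growth of information at each step. Put $\bar\theta=\chi^{1+\zeta/4}$, and fix $\theta$ with $\chi<\theta<\min\{\bar\theta,3\chi/2\}$. Since $(1-\gamma)(\chi+\chi^{-1}+2)=4$, we can fix $\kappa>0$ such that

$$
(1-\gamma)(\theta+\theta^{-1}+2+\kappa)\ge4+3\kappa. \tag{1}
$$

Let $v$ be uniform on $S^{d-1}$, and let $g$ be an independent standard Gaussian in $\mathbb S$. Set

$$
s(v)=\theta\sqrt{d/2}\;vv^T,\qquad z=s(v)+g,\qquad H(z)=\sqrt{2/d}\;z=W+\theta vv^T,
$$

$$
\Sigma(z)=\frac{1-\gamma}{4+3\kappa}\big(H(z)+(2+2\kappa)I\big).
$$

Let $P_v$ be the orthogonal projection of $\mathbb S$ onto $\{ev^T+ve^T:e\perp v\}$. The derivative of $s$ along the sphere is $\theta\sqrt d$ times an isometry onto this subspace.

An *experiment* is a finite sequence of observations of $z$, each chosen as a function of the history $\Pi$ of earlier observations. There are two kinds of step.

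* A *linear step* returns $y=Lz+\xi$ for a linear map $L$.
* A *nonlinear step* returns $y=r(z)+\xi$ for a Lipschitz map $r$.

In both cases $\xi$ is fresh standard Gaussian noise. At any stage, define

$$
\Gamma=\Big(I+\sum_{\rm linear}L^TL\Big)^{-1},\qquad \mu(v)=\Gamma\Big(s(v)+\sum_{\rm linear}L^Ty\Big),
$$

$$
V=\mathbb E\operatorname{tr}[(I-\Gamma)P_v],\qquad J=\sum_{\rm nonlinear}\mathbb E|\nabla r(z)|^2 .
$$

The quantity $V$ measures how well the linear steps were aimed at $v$. The quantity $J$, assumed finite, is the trace of the Fisher information of the nonlinear steps. Fisher information has been used before for lower bounds in private [16] and adaptive [17] problems.

**Lemma 3 (Coupling).** *At any stage of an experiment one can construct a uniform $v_0\in S^{d-1}$ and a standard Gaussian $g_0\in\mathbb S$ such that $v_0,g_0,\Pi$ are independent and, with $z_0=\mu(v_0)+\Gamma^{1/2}g_0$,*

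$$
\|\operatorname{dist}(v,v_0)\|_{L^2}\le\frac{\theta\sqrt d}{d-2}\big(\sqrt V+2\sqrt J\big),\qquad \mathbb E|z-z_0|^2\le C(V+J).
$$

*Here $\operatorname{dist}$ is geodesic distance.*

**Lemma 4 (Growth in a linear step).** *Let $V,J$ be the values before a linear step, and let $V_+$ be the value after it. Then*

$$
\sqrt{V_+}\le\theta\,\frac{\sqrt{d(d+1)}}{d-2}\big(\sqrt V+2\sqrt J\big)+\Big(\frac2d\sum\mathbb E|L|^2\Big)^{1/2},
$$

*where the sum runs over all linear steps up to and including this one.*

### 3.3 Linearising a round

The set $\mathcal D=\{z:H(z)\succeq-(2+\kappa)I\}$ is closed and convex, and $\Sigma(z)\succeq cI$ on it. For a query $\psi$ of budget $Kd^2$, let $\Phi(z)=\mathbb E_{\Sigma(z)}\psi$ on a neighbourhood of $\mathcal D$. Extend its derivatives to all of $\mathbb S$ by

$$
\Phi_j=(\nabla^j\Phi)\circ\operatorname{proj}_{\mathcal D}.
$$

The projection is $1$-Lipschitz, so Lemma 2 gives

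$$
|\Phi_j|\le C_j\sqrt K\,d^{1-j/2},\qquad |\nabla\Phi_j|\le C_{j+1}\sqrt K\,d^{(1-j)/2}\quad\text{a.e.} \tag{2}
$$

Treating the query as a single nonlinear step could add order $Kd$ to $J$, which would make Lemma 3 useless. We must first subtract its linear part. That part is the gradient $\Phi_1(z)$, which depends on the unknown $z$. The next lemma shows that the history determines it, up to a small error, apart from a few coordinates.

**Lemma 5 (The gradient lies near a small subspace).** *Suppose that $V+J\le q$ at some stage, where $1\le q\le d^{1-\zeta/2}$, and that the query is a function of $\Pi$. There is a subspace $\mathcal U$ of linear maps $\mathbb S\to\mathbb R^k$, determined by $\Pi$, such that $\dim\mathcal U\le Cq$ and*

$$
\mathbb P\big(\operatorname{dist}(\Phi_1(z),\mathcal U)>\ell\sqrt K\big)\le C/\ell^2 .
$$

We reveal these few coordinates with noise, in the spirit of the measure decompositions of [18]. The round then splits into one linear step and nonlinear steps of total cost $O(K\ell^2+\sqrt{Kq})$. When $q\ge K\ell^3$ this cost is $o(q)$, so the growth rate in Lemma 4 is unchanged.

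## 4 Discussion & Conclusions

We have determined the polynomial order of the number of clients for private federated PCA as a function of the number of rounds. With small batches and an unknown spectrum, asynchrony costs a factor $d^{1-o(1)}$ in clients. No fixed number of synchronisation points reduces this exponent. Over logarithmically many rounds the saving is a factor $\chi^2$ per round, which equals $9$ when $\gamma=1/4$.

The result has three limits. The bounds match only up to $d^{o(1)}$. They concern the leading component with $\gamma$ and $b$ fixed, and batches of size polynomial in $d$ may let a client perform several iterations locally. Finally, the lower bound does not cover trusted or secure aggregation. Extending the trade-off to large batches and to secure aggregation remains open.

## 5 Broader Impact

These results can help a designer decide between recruiting more participants and allowing more rounds, without weakening privacy. They are asymptotic worst-case statements. The logarithmic factors in Alg. 1 have not been optimised, and we report no experiments.

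# Supplementary Material

The appendix has three parts:

1. the guarantees of Alg. 1 (Appendix A);
2. the reduction to Gaussian queries (Appendix B);
3. the lower bound (Appendix C).

## A Guarantees for Federated Chebyshev PCA

*Proof of Theorem 1, part 1.* Each client sends one sign. Its likelihood ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$, which proves privacy. The algorithm uses $n=T+1\le\min\{R,C\ell\}$ rounds and $ndmn_0\le C\ell^{17}M_*$ clients.

**The noise.** Write $B_t=\Sigma Q_t+E_t$. Given the past, the entries of $E_t$ are independent. Their means are at most $e^{-c\ell^2}$ in absolute value, because $x_i\langle q_a,x\rangle$ has exponential tails. After centring, they are subgaussian with parameter $3\ell^{-4}d^{-1/2}$, by Hoeffding's lemma. Hence, for unit vectors $p,p'$ determined by the past,

$$
|p^TE_tp'|\le4\ell^{-3}d^{-1/2} \tag{3}
$$

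except with probability $2e^{-\ell^2/2}$. The norm bound for matrices with independent subgaussian entries [23, Theorem 4.4.5] also gives $\|E_T\|\le C\ell^{-4}$, except with probability $2e^{-d}$.

**The recurrence.** We show that the range of $Q_T$ contains a vector at angle at most $C/\ell$ from $v_1$. This is immediate if $m=d$, so assume $m<d$.

Let $\alpha=|Y_0^Tv_1|$. Except with probability $2e^{-cm}$, we have $\alpha^2\ge m/(2d)$ [23, Lemma 5.3.2]. On this event, $\alpha\ge d^{-1/2}$ and $\alpha\chi^T\ge\ell^2/\sqrt2$. Put

$$
y_t=Y_tY_0^Tv_1/\alpha,\qquad A=\frac{2\Sigma}{1-\gamma}-I,\qquad e_t=\frac4{1-\gamma}E_tQ_t^Ty_t.
$$

Then $|y_0|=1$, $\langle v_1,y_0\rangle=\alpha$, and $y_{t+1}=2Ay_t-y_{t-1}+e_t$. Apply (3) with $p$ equal to $v_1$ and to each coordinate vector. With $\omega=C\ell^{-3}$, we get for all $t$

$$
|e_t|\le\omega|y_t|,\qquad|\langle v_1,e_t\rangle|\le\omega d^{-1/2}|y_t|.
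$$

The excluded events have total probability less than $1/d$.

Let $U_t$ be the Chebyshev polynomials of the second kind. Then

$$
y_t=U_t(A)y_0+\sum_{s<t}U_{t-1-s}(A)e_s .
$$

On $v_1^\perp$ the spectrum of $A$ lies in $[-1,1]$, where $|U_t|\le n$. The top eigenvalue of $A$ equals $(\nu+\nu^{-1})/2$ for some $\nu\ge\chi$. The value of $U_t$ there is $u_t=\sum_{i=0}^t\nu^{t-2i}\ge\chi^t$. These values increase with $t$ and satisfy

$$
u_ju_k=\sum_{i=0}^{\min(j,k)}u_{j+k-2i}\le n\,u_{j+k}.
$$

Suppose that $|y_s|\le2(n+\alpha u_s)$ for all $s<t$. Writing $y_t^\perp$ for the component orthogonal to $v_1$, we obtain

$$
|\langle v_1,y_t\rangle-\alpha u_t|\le4\omega n^2\alpha u_t,\qquad |y_t^\perp|\le n+2\omega n^2(n+\alpha u_t).
$$

Since $\omega n^2\le C/\ell$, the hypothesis also holds at $t$. By induction both estimates hold at $t=T$. Therefore

$$
\tan\angle(y_T,v_1)\le C\Big(\frac n{\alpha\chi^T}+\omega n^2\Big)\le\frac C\ell .
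$$

**The output.** The choice of $w$ now gives $\hat v^T\Sigma\hat v\ge\lambda_1(1-C/\ell^2)-2\|E_T\|$. The eigengap gives $\hat v^T\Sigma\hat v\le\lambda_1-\gamma(1-\langle\hat v,v_1\rangle^2)$. Comparing the two proves the claim. ∎

## B Reduction to Gaussian Queries

### B.1 Proof of Lemma 1

Fix the seed and a reference batch $X_0$. By group privacy, replacing a whole batch is $(\varepsilon',\delta')$-private, with $\varepsilon'=b\varepsilon$ and $\delta'=be^b\delta$.

Let $\pi$ be a transcript of the first $t-1$ rounds. Let $p_j(\pi\mid X)$ be the probability that client $j$, holding $X$, sends its messages in $\pi$ when the other messages are those in $\pi$. Define $p_j(\pi,y\mid X)$ in the same way, with $y$ as its next message. We omit $X$ to denote the average over a batch drawn from $\mathcal N(0,\Sigma)$.

The transcript $\pi$ has probability $\prod_jp_j(\pi)$. Given $\pi$, the next messages are independent, with laws $p_j(\pi,\cdot)/p_j(\pi)$.

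**Clipping.** Let $\bar p_j(\pi,y\mid X)$ be $p_j(\pi,y\mid X)$ clipped to the interval

$$
\big[e^{-\varepsilon'}p_j(\pi,y\mid X_0),\ e^{\varepsilon'}p_j(\pi,y\mid X_0)\big].
$$

Consider the process that draws $y$ with probability proportional to $\bar p_j(\pi,y)$, and arbitrarily if this measure vanishes.

For finite measures $a\ne0$ and $a'$, the total variation distance between their normalisations is at most $\|a-a'\|_1/\|a\|_1$. So the error in this one message, averaged over the true law of $\pi$, is at most

$$
\mathbb E_X\sum_{\pi,y}\ \prod_{i\ne j}p_i(\pi)\;\big|p_j(\pi,y\mid X)-\bar p_j(\pi,y\mid X)\big|. \tag{4}
$$

Now $P_X(\pi,y)=\prod_{i\ne j}p_i(\pi)\,p_j(\pi,y\mid X)$ is the law of $(\pi,y)$ when client $j$ holds $X$. The sum in (4) equals

$$
\sum(P_X-e^{\varepsilon'}P_{X_0})_++\sum(e^{-\varepsilon'}P_{X_0}-P_X)_+,
$$

which is at most $2\delta'$ by privacy. Summing over clients and rounds, the clipped process is within $2MR\delta'\le C/\ell$ of the protocol.

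**Sampling.** For each client, draw $\lceil C\ell\rceil$ independent proposals $y$ from $p_j(\pi,\cdot\mid X_0)/p_j(\pi\mid X_0)$. The denominator stays positive along simulated transcripts. For each proposal, put

$$
w_y(X)=\frac{\bar p_j(\pi,y\mid X)}{p_j(\pi,y\mid X_0)}\in[e^{-\varepsilon'},e^{\varepsilon'}],
$$

and include $\ell\,(w_y-1)$ as a coordinate of the query. The resulting query has budget $CM\varepsilon^2\ell^3$.

Its answer provides $\hat w_y=\mathbb E_\Sigma w_y+\mathcal N(0,\ell^{-2})$, with independent noises. Accept $y$ with probability $\hat w_y/(2e^b)$, clipped to $[0,1]$. Since $\mathbb E_\Sigma w_y/(2e^b)\in[e^{-2b}/2,1/2]$, the overall acceptance probability differs from this number by at most $e^{-c\ell^2}$.

Use the first accepted proposal, or the first proposal if none is accepted. For a suitable $C$, the result is within $d^{-9}$ of the law proportional to $\bar p_j(\pi,\cdot)$, independently over clients. This adds at most $MRd^{-9}$ to the error. ∎

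### B.2 Proof of Lemma 2

Let $\sigma_0^2=\sigma^2/2$ and $\tilde\psi(X)=\mathbb E\,\psi(X+\sigma_0\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^{db}$. Then $\mathbb E_\Sigma\psi=\mathbb E_{\Sigma-\sigma_0^2I}\,\tilde\psi$.

If $\mathrm{He}_i$ denotes the Hermite tensor of order $i$, then

$$
\nabla^i\tilde\psi(X)=\sigma_0^{-i}\,\mathbb E\big[\psi(X+\sigma_0\xi)\otimes\mathrm{He}_i(\xi)\big].
$$

Bessel's inequality, summed over the coordinates of $\psi$, gives $|\nabla^i\tilde\psi|^2\le i!\,\sigma_0^{-2i}B$.

For a smooth function $f(x_1,\dots,x_b)$ with bounded derivatives, the heat equation gives

$$
\nabla_\Sigma\mathbb E_\Sigma f=\tfrac12\sum_{a=1}^b\mathbb E_\Sigma\nabla^2_{x_a}f.
$$

After $j$ applications, $\nabla_\Sigma^j\mathbb E_\Sigma\psi$ is $2^{-j}$ times the expectation of a sum of $b^j$ sub-blocks of $\nabla^{2j}\tilde\psi$. Its norm is therefore at most $(b/\sigma^2)^j\sqrt{(2j)!\,B}$. ∎

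## C Lower Bound Analysis

### C.1 Proof of Lemma 3

Let $S=\sum\nabla r(z)^T\xi$, summed over the nonlinear steps. These derivatives exist almost surely, because $z$ has a density given any history. Conditionally on $(v,z)$, the summands are martingale differences. Thus

$$
\mathbb E[S\mid v,z]=0,\qquad\mathbb E|S|^2=J. \tag{5}
$$

By Bayes' rule, the law of $z$ given $(v,\Pi)$ is proportional to

$$
e^{\phi(z)}\,\mathcal N(\mu(v),\Gamma)(dz),\qquad\text{where }\ \phi(z)=-\tfrac12\sum_{\rm nonlinear}|y-r(z)|^2. \tag{6}
$$

At the true $z$ we have $\nabla\phi(z)=S$.

Write $P=P_v$, $\ \bar g=\mathbb E[g\mid v,\Pi]$ and $u=g-\bar g$. Let $A$ be a bounded linear map determined by $(v,\Pi)$. Integrate the vector field $\Gamma Au$ by parts against (6). This is valid because $\phi\le0$ and $\nabla\phi$ grows at most linearly. Since $u$ has conditional mean zero, we get

$$
\mathbb E\langle Au,u\rangle=\mathbb E\operatorname{tr}(\Gamma A)+\mathbb E\langle Au,\Gamma S\rangle. \tag{7}
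$$

We use (7) twice. First take $A=P(I-\Gamma)^2P$, and put $\beta=\|(I-\Gamma)Pu\|_{L^2}$. Since $0\prec\Gamma\preceq I$, we obtain $\beta^2\le V+\beta\sqrt J$. Hence $\beta\le\sqrt V+\sqrt J$.

Next take $A=P$, and put $x=\|P\bar g\|_{L^2}$. By orthogonality of conditional expectation, $\mathbb E|Pu|^2=\mathbb E\operatorname{tr}P-x^2$. By (5), $\mathbb E\langle Pg,S\rangle=0$. Therefore

$$
\begin{aligned}
x^2&=V-\mathbb E\langle Pu,\Gamma S\rangle\\
&=V+\mathbb E\langle P\bar g,S\rangle+\mathbb E\langle(I-\Gamma)Pu,S\rangle\\
&\le V+x\sqrt J+\sqrt{VJ}+J .
\end{aligned}
$$

This says $(x-\frac12\sqrt J)^2\le(\sqrt V+\frac12\sqrt J)^2+J$, and so

$$
x\le\sqrt V+2\sqrt J. \tag{8}
$$

The posterior density of $v$ is proportional to the integral over $z$ of $e^{-|z-s(v)|^2/2}$ times the likelihood of $\Pi$ given $z$. Its logarithmic gradient on the sphere is $(\nabla s(v))^T\bar g$, which has norm $\theta\sqrt d\,|P\bar g|$. For each $\Pi$, couple this posterior optimally with a uniform $v_0$. The first bound of the lemma follows from (T2) and (8).

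For each $(v,\Pi)$, couple (6) optimally with $\mu(v)+\Gamma^{1/2}g_0$. Take $(z,g_0)$ conditionally independent of $v_0$ given $(v,\Pi)$. Then $g_0$ is independent of $(v,v_0,\Pi)$. By (T2) and (5),

$$
\mathbb E|z-\mu(v)-\Gamma^{1/2}g_0|^2\le J.
$$

Finally, $|\mu(v)-\mu(v_0)|\le\theta\sqrt d\operatorname{dist}(v,v_0)$. The triangle inequality gives the second bound. ∎

### C.2 Proof of Lemma 4

Let $\Gamma_+$ be the value of $\Gamma$ after the step. It is determined by the history $\Pi$ *before* the step.

Let $(A_i)$ be an orthonormal eigenbasis of $I-\Gamma_+$ in $\mathbb S$, with eigenvalues $p_i\in[0,1]$. For symmetric $A$ we have $|P_vA|^2\le2|Av|^2$. Hence

$$
\operatorname{tr}[(I-\Gamma_+)P_v]\le v^TNv,\qquad\text{where }\ N=2\sum_ip_iA_i^2 .
$$

Every orthonormal basis of $\mathbb S$ satisfies $\sum_iA_i^2=\frac{d+1}2I$. It follows that

$$
0\preceq N\preceq(d+1)I,\qquad\operatorname{tr}N=2\operatorname{tr}(I-\Gamma_+)\le2\sum|L|^2 .
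$$

Take $v_0$ from Lemma 3, applied before the step. It is independent of $N$, so

$$
\sqrt{V_+}\le\|N^{1/2}v_0\|_{L^2}+\|N^{1/2}(v-v_0)\|_{L^2}\le\sqrt{\mathbb E\operatorname{tr}N/d}+\sqrt{d+1}\,\|v-v_0\|_{L^2}.
$$

Lemma 3 bounds the last term. ∎

### C.3 Proof of Lemma 5

Take $z_0$ from Lemma 3 and put $h=z-z_0$, so that $\mathbb E|h|^2\le Cq$. Let

$$
\mathcal E=\{\|W\|\le2+\kappa/2\}\cap\{|h|^2\le d^{1-\zeta/4}\}.
$$

By (T3) and Markov's inequality, $\mathbb P(\mathcal E^c)\le Cd^{-\zeta/4}$. On $\mathcal E$ we have $\|H(z)-H(z_0)\|\le\sqrt2\,d^{-\zeta/8}$, so the segment from $z_0$ to $z$ lies in $\mathcal D$.

Let $\mathcal H$ be the Euclidean space of linear maps $\mathbb S\to\mathbb R^k$. View $\Phi_{j+1}(z_0)$ as a linear map from $\mathbb S^{\otimes j}$ to $\mathcal H$. Put $p=\lceil4/\zeta\rceil$. On $\mathcal E$, Taylor's theorem and (2) give

$$
\Big|\Phi_1(z)-\sum_{j<p}\frac1{j!}\Phi_{j+1}(z_0)[h^{\otimes j}]\Big|\le C\sqrt K\,d^{(1-p)/2}|h|^p\le C\sqrt K. \tag{9}
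$$

**The coefficients are almost determined by $\Pi$.** Let $F_j=\mathbb E[\Phi_{j+1}(z_0)\mid\Pi]$. Given $\Pi$, the point $z_0$ is $1$-Lipschitz in $g_0$ and $\theta\sqrt d$-Lipschitz in $v_0$. Apply (T1) first in $g_0$, and then in $v_0$ to the average over $g_0$. With (2), this gives

$$
\mathbb E|\Phi_{j+1}(z_0)-F_j|^2\le CKd^{-j}\qquad(j<p).
$$

On $\mathcal E$ we have $|h|^{2j}\le d^j$. Therefore

$$
\mathbb E\Big[\big|(\Phi_{j+1}(z_0)-F_j)[h^{\otimes j}]\big|^2\mathbf 1_{\mathcal E}\Big]\le CK. \tag{10}
$$

**The subspace.** Let $\mathcal U\subseteq\mathcal H$ be spanned by $F_0$ and by the leading $\lceil q\rceil$ left singular vectors of each $F_j$ with $1\le j<p$, or all of them if there are fewer. Then $\dim\mathcal U\le Cq$.

The remaining singular values of $F_j$ are at most $|F_j|/\sqrt q$. So on $\mathcal E$, for $1\le j<p$,

$$
\operatorname{dist}\big(F_j[h^{\otimes j}],\mathcal U\big)\le C\sqrt{K/q}\;d^{(1-j)/2}|h|^j\le C\sqrt{K/q}\;|h|. \tag{11}
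$$

Combining (9)–(11) with $\mathbb E|h|^2\le Cq$ yields

$$
\mathbb E\big[\operatorname{dist}(\Phi_1(z),\mathcal U)^2\mathbf 1_{\mathcal E}\big]\le CK.
$$

Markov's inequality completes the proof. ∎

### C.4 Proof of Theorem 2

**The prior.** Let

$$
\mathcal G=\{\|W\|\le2+\kappa/2\}\cap\{|\lambda_1(H(z))-\theta-\theta^{-1}|\le\kappa\}.
$$

By (T3), $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ we have $z\in\mathcal D$, and interlacing gives $\lambda_2(H(z))\le2+\kappa$. Together with (1) and $\theta<3\chi/2$, this shows $\Sigma(z)\in\mathcal C_\gamma$. The prior is the law of $\Sigma(z)$ given $\mathcal G$.

We work with the unconditioned law of $z$ until the last line. We may fix the algorithm's coins. The hypothesis implies $R\le C\ell$. Put

$$
q_t=K\ell^3\bar\theta^{2t}.
$$

Since $\chi^{2R}\le d$, we have $q_R\le d^{1-\zeta}\ell^3d^{\zeta/4}\le d^{1-\zeta/2}$.

We construct an experiment that answers the algorithm's queries. Its values after $t$ queries will satisfy

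$$
V_t\le q_t/2,\qquad J_t\le q_t/2. \tag{12}
$$

This holds for $t=0$. Assume it holds at all earlier times, and consider query $t$.

**Answering a query.** Take $\mathcal U$ from Lemma 5 with $q=q_{t-1}$, and put $\tau=(q/K)^{1/4}$. Perform three steps.

(a) *Nonlinear.* Observe
$$
a=\tau\operatorname{proj}_{\mathcal U}\Phi_1(z)+\xi_1,\qquad a'=K^{-1/2}\operatorname{dist}(\Phi_1(z),\mathcal U)+\xi_2,
$$
where $\xi_1$ is standard Gaussian in $\mathcal U$. Put $L=a/\tau$.

(b) *Linear.* Observe $y=\sqrt2\,Lz+\xi_3$.

(c) *Nonlinear.* Observe $y'=\sqrt2\,(\Phi_0(z)-Lz)+\xi_4$.

In (b) and (c), the map $L$ is part of the history. If $a'>2\ell$, we say the query *fails* and use zero maps in (b) and (c) instead. In either case, give the algorithm the answer $(y+y')/\sqrt2$.

Without failure, this answer is $\Phi_0(z)+(\xi_3+\xi_4)/\sqrt2$. Couple the true run of the algorithm to the experiment by using the same noise $(\xi_3+\xi_4)/\sqrt2$. The two runs then agree whenever $z\in\mathcal D$ and no query fails. By Lemma 5, each query fails with probability at most $C/\ell^2$.

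**The nonlinear cost.** By (2), $|\nabla\Phi_1|^2\le CK$. So step (a) adds at most $C(\tau^2K+1)$ to $J$.

In the interior of $\mathcal D$ we have $\nabla\Phi_0=\Phi_1$. Everywhere,

$$
|\Phi_1(z)-L|^2=\operatorname{dist}(\Phi_1(z),\mathcal U)^2+|\xi_1|^2/\tau^2 .
$$

If the query does not fail, the distance here is at most $\sqrt K(2\ell+|\xi_2|)$. The point $z$ lies outside the interior of $\mathcal D$ with probability at most $2e^{-cd}$, and there $|\nabla\Phi_0-\Phi_1|^2\le CKd$. So step (c) adds at most $C(K\ell^2+q/\tau^2)$ to $J$.

Since $q\ge K\ell^3$, we obtain

$$
J_t-J_{t-1}\le C\big(K\ell^2+\sqrt{Kq}\big)\le Cq_{t-1}/\ell .
$$

The same bound holds for the earlier queries. Summing the geometric series gives $J_t\le Cq_t/\ell$, with $C$ independent of $t$.

**The linear cost.** By (2), $\mathbb E|L|^2\le CKd+Cq/\tau^2\le CKd$. Nonlinear steps do not change $V$. Lemma 4, applied to step (b), gives

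$$
\sqrt{V_t}\le\theta\Big(1+\frac Cd\Big)\big(\sqrt{V_{t-1}}+2\sqrt{J_t}\big)+C\sqrt{tK}\le\Big(\frac\theta{\bar\theta}+\frac C{\sqrt\ell}\Big)\sqrt{q_t/2}.
$$

As $\theta<\bar\theta$, this proves (12) for large $d$. By a union bound, some query fails with probability at most $CR/\ell^2\le C/\ell$.

**The final correlation.** Let $\tilde v$ be the output in the experiment, which is a function of $\Pi$. By (1), $\theta+\theta^{-1}-\kappa>2+\kappa$. Choose a $C$-Lipschitz function $f:\mathbb R\to[0,1]$ that equals $0$ up to $2+\kappa$ and equals $1$ from $\theta+\theta^{-1}-\kappa$ onwards. Define

$$
G(z,v)=\tilde v^{\,T}f(H(z))\,v .
$$

A Lipschitz function, applied to symmetric matrices, has the same Lipschitz constant in the Frobenius norm. Hence Lemma 3 and (12) give

$$
\mathbb E|G(z,v)-G(z_0,v_0)|^2\le Cq_R/d .
$$

For fixed $(\Pi,g_0)$, the point $z_0$ is an even function of $v_0$. So $G(z_0,v_0)$ is odd in $v_0$, and it is also $C$-Lipschitz in $v_0$. By (T1), $\mathbb E\,G(z_0,v_0)^2\le C/d$. It follows that

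$$
\mathbb E\,G(z,v)^2\le Cd^{-\zeta/2}.
$$

On $\mathcal G$ we have $f(H(z))=v_1v_1^T$, and thus $G(z,v)=\langle\tilde v,v_1\rangle\langle v_1,v\rangle$. Also on $\mathcal G$,

$$
\theta\langle v_1,v\rangle^2\ge\lambda_1(H(z))-\|W\|\ge c.
$$

The output $\hat v$ of the true run equals $\tilde v$ on $\mathcal G$ unless a query fails. Therefore

$$
\mathbb E\big[\langle\hat v,v_1\rangle^2\mathbf 1_{\mathcal G}\big]\le Cd^{-\zeta/2}+C/\ell .
$$

Dividing by $\mathbb P(\mathcal G)$ proves the theorem. ∎

### C.5 Proof of Theorem 1, part 2

We have $M\le d^3/\varepsilon^2\le d^5$. By Lemma 1, it suffices to consider $R$ Gaussian queries of budget $B=CM\varepsilon^2\ell^3$. The simulation changes the expected squared correlation by at most $C/\ell$.

**Case 1: $\chi^{2R}\le d^{1-\zeta/2}$.** Here $M\varepsilon^2\le d^{3-\zeta}\chi^{-2R}$. With $K=1+B/d^2$,

$$
K\chi^{2R}\le d^{1-\zeta/2}+C\ell^3d^{1-\zeta}\le d^{1-\zeta/3}.
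$$

Theorem 2 applies with $\zeta/3$ in place of $\zeta$.

**Case 2: $\chi^{2R}>d^{1-\zeta/2}$.** Here $M\varepsilon^2\le d^{2-\zeta/2}$. Let $v$ be uniform, and take $\Sigma=(1-\gamma)I+\gamma vv^T\in\mathcal C_\gamma$, so that $v_1=\pm v$. Fix the algorithm's coins.

The logarithmic gradient of the posterior density of $v$ is $\sum_t(\nabla_v\mathbb E_\Sigma\psi_t)^T\xi_t$. Given $v$, the summands are martingale differences. By Lemma 2, the sum has second moment at most $CRB$.

By (T2), we can couple $v$ with a uniform $v_0$, independent of the answers, so that $\mathbb E|v-v_0|^2\le CRB/d^2$. Then

$$
\mathbb E\langle\hat v,v\rangle^2\le\frac2d+\frac{CRB}{d^2}\le C\ell^5d^{-\zeta/2}\le\frac C\ell .
$$

In both cases the bound holds on average under a prior on $\mathcal C_\gamma$. It therefore holds for some $\Sigma\in\mathcal C_\gamma$. ∎
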